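\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rul}{\leftarrow}
\newcommand{\lfd}[1]{\left\lfloor\begin{array}{l}#1\end{array}\right\rfloor}
\newcommand{\gfd}[1]{\left\lceil\begin{array}{l}#1\end{array}\right\rceil}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rules}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Ar}{\mathfrak{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FD}[1]{\ensuremath{\mathrm{FD}_{#1}}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ext}{\mathrm{ext}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
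\newtheorem{definition}[lemma]{Definition}

\title{FO(FD): Classifying the Nesting Hierarchies\\ of Theories and Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the expressive power of fixpoint definitions can depend on their nesting depth. The spectrum of a class of structures is the set of $n\geq 1$ such that depth $n$ defines more relations on the class than depth $n-1$. Auxiliary predicates are allowed only if they are themselves defined. The spectra of finite FO(FD) theories are exactly $\emptyset$, $\{1\}$ and the cofinite sets. The spectrum of a computable structure is empty or contains every depth. In contrast, every set of positive integers is the spectrum of some countable structure. In particular, the hierarchy can stop at any prescribed depth, and there is a linearly ordered structure containing arithmetic in which every fixpoint definition defines first-order relations.
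\end{abstract}

\section{Introduction}

Classical logic and rule-based knowledge representation meet in logics that add definitions to first-order logic (FO). The logic FO(ID) \cite{DT08} adds inductive definitions under the well-founded semantics. The logic FO(FD) of Hou, De Cat and Denecker \cite{HCD10} adds least and greatest fixpoint definitions, which may be nested in each other. Nesting is the distinctive feature of FO(FD), and it is also what makes the logic costly to implement. It is therefore natural to ask when nesting is needed.

Two answers are classical. On finite structures, a single least fixpoint can replace any nest of fixpoints \cite{Imm86}. On the natural numbers, the hierarchy of nested fixpoints is infinite \cite{Lub93,Bra96}. Hou et al.\ use the second fact to separate FO(FD) from FO(ID) on infinite structures. These answers leave open what happens for a given knowledge base, or on a given infinite domain. Is there a theory for which depth two, the depth of fairness conditions, is necessary and also sufficient? Can one level of nesting be useless while a later level is useful?

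We settle these questions by listing all possibilities. Call a depth $n$ \emph{useful} for a class of structures if it defines a relation that depth $n-1$ does not, and call the set of useful depths the \emph{spectrum} of the class. Depth $0$ is FO, and definitions may use predicates that were defined earlier. Our results are as follows.
\begin{itemize}
\item The spectra of finite FO(FD) theories are exactly $\emptyset$, $\{1\}$ and the cofinite sets. Thus a finite theory that needs any nesting at all needs arbitrarily deep nesting. This happens precisely when some unnested induction has infinitely many stages in some model.
\item For a computable structure, and for a computably enumerable first-order theory, either no depth is useful or all depths are.
\item For countable structures in general, every spectrum occurs.
\end{itemize}
The restrictions on spectra come from an ordinal version of the level mappings that Hou et al.\ use in their reduction to difference logic. We show that a suitable model with levels as small as possible can define a copy of itself inside the natural numbers. To realize a given spectrum, we hide information in finite sets of generic reals, where it can be read only by formulas with many variables.

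Section~\ref{sec:spectra} defines spectra and states the classification. Section~\ref{sec:levels} develops level mappings. The restrictions are proved in Section~\ref{sec:restrict} and the examples are built in Section~\ref{sec:realize}. Section~\ref{sec:app} contains applications, including the comparison with FO(ID), and Section~\ref{sec:con} discusses related work.

\section{FO(FD): Nesting depth and spectra}\label{sec:spectra}

In this section, we recall the logic of \cite{HCD10} and state the main theorem. Vocabularies are finite and relational, and equality is available. Functions are represented by their graphs.

\subsection{Syntax}

A \emph{rule} has the form $\forall\bar x\,(P(\bar x)\rul\varphi)$, with $\varphi$ first-order. \emph{Least} and \emph{greatest fixpoint definitions} (LFDs and GFDs) have the respective forms
\[
\lfd{\Rules,\D_1,\dots,\D_r}\qquad\text{and}\qquad\gfd{\Rules,\D_1,\dots,\D_r},
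\]
where $\Rules$ is a finite set of rules and the $\D_i$ are again LFDs or GFDs. The predicates heading rules of $\Rules$ are \emph{local}. These and the predicates defined in the $\D_i$ are \emph{defined}, and all other symbols are \emph{open}. Each defined predicate has one rule and occurs only positively in rule bodies. A predicate defined in $\D_i$ does not occur in $\D_j$ for $j\neq i$. The \emph{depth} of the definition is $1$ if $r=0$, and otherwise one more than the largest depth of a $\D_i$. An \emph{FO(FD) theory} is a set of definitions and FO sentences.

\begin{definition}[Query]
An \emph{\FD{n} query} over $\Sigma$ is a sequence $(\D_1,\dots,\D_r;\varphi(\bar x))$. Each $\D_i$ has depth at most $n$ and defines new predicates. Its open symbols belong to $\Sigma$ or are defined earlier in the sequence. The formula $\varphi$ is first-order and may use all these symbols. An \emph{\FD{n} sentence} is an \FD{n} query without free variables.
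\end{definition}

So \FD{0} is FO, and \FD{1} consists of stratified sequences of unnested definitions. Together, the queries have the expressive power of least fixpoint logic.

\subsection{Semantics}

Fix a structure that interprets the open symbols of $\D$. A \emph{local atom} is an expression $P(\bar a)$ with $P$ local and $\bar a$ a tuple of elements. For a set $J$ of local atoms, we read the local predicates as $J$, evaluate the subdefinitions, and let $\Phi(J)$ be the set of local atoms whose bodies are then true. The operator $\Phi$ is monotone. An LFD gives its local predicates the least fixpoint of $\Phi$, and a GFD gives them the greatest. The other defined predicates get the values that the subdefinitions produce from this fixpoint. A structure satisfies $\D$ if it interprets the defined predicates in this way. If $\D$ has depth $n$, then $\Phi$ is given by \FD{n-1} queries.

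We use three elementary operations, none of which increases depth.
\begin{itemize}
\item \emph{Duality.} Exchange LFDs and GFDs, negate every body, and negate every occurrence of a defined predicate in a body. The resulting definition defines the complements of the original relations.
\item \emph{Parameters.} A definition that depends on elements $\bar b$ can be evaluated for all $\bar b$ at once, by adding $\bar b$ to the arguments of its defined predicates.
\item \emph{Composition.} An \emph{\FD{n} interpretation} of $\mathfrak B$ in $\A$ represents $\mathfrak B$ as a quotient of a finite disjoint union of sets of tuples, where the sets, the equivalence and the relations are \FD{n}-definable in $\A$. Every \FD{n} query on $\mathfrak B$ then translates into \FD{n} queries on $\A$.
\end{itemize}

The \emph{stages} of an LFD are $\Phi^\xi=\Phi(\Phi^{<\xi})$, where $\Phi^{<\xi}=\bigcup_{\eta<\xi}\Phi^\eta$. The \emph{level} $|a|$ of a local atom $a$ is the least ordinal $\xi$ with $a\in\Phi^\xi$, or $\infty$ if there is none. The levels other than $\infty$ form an initial segment of the ordinals.

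\begin{definition}[Bounded structure]
A $\Sigma$-structure is \emph{bounded} if every LFD of depth $1$ with open symbols in $\Sigma$ has only finitely many distinct stages in it.
\end{definition}

\begin{example}\label{ex:bounded}
Finite structures are bounded. So is $(\mathbb Q,<)$, because stages are invariant under automorphisms and there are finitely many orbits of each arity. A Herbrand structure with a constant $c$ and a unary function $f$ is unbounded, as witnessed by
\[
\lfd{\forall x\,(P(x)\rul x=c\lor\exists y\,(x=f(y)\land P(y)))}.
\]
\end{example}

\subsection{Spectra}

\begin{definition}[Spectrum]
For a class $K$ of $\Sigma$-structures, $\Spec(K)$ is the set of $n\geq1$ such that some \FD{n} query over $\Sigma$ is not equivalent on $K$ to any \FD{n-1} query. The spectrum of a structure $\A$ is $\Spec(\{\A\})$. The spectrum of a theory or sentence is that of its class of models.
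\end{definition}

The vocabulary of a theory includes its defined predicates, whereas the defined predicates of a sentence are private to it. Note that $\Spec(\A)\subseteq\Spec(K)$ if $\A\in K$.

Let $\Ar=(\N,+,\times)$. A \emph{real} is a subset of $\N$, also viewed as a point of $2^\N$, and $X\oplus Y$ is the usual join of reals. We write $\Def_n(X)$ for the set of relations that are \FD{n}-definable in $(\Ar,X)$, and $\Def_\infty(X)$ for the union over all $n$. These sets are closed under relative computability, and $\Def_n(X\oplus Y)=\Def_n(X)$ whenever $Y\in\Def_n(X)$. A \emph{presentation} of a countably infinite structure is the atomic diagram, coded as a real, of an isomorphic copy with domain $\N$.

\begin{theorem}\label{thm:main}
Let $S$ be a set of positive integers and let $d\geq1$.
\begin{enumerate}
\item $S$ is the spectrum of a finite FO(FD) theory iff $S=\emptyset$, $S=\{1\}$ or $S$ is cofinite.
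\item $S$ is the spectrum of an \FD{d} sentence iff $S=\emptyset$, $S=\{1\}$ or $S$ contains all $n\geq d$.
\item $S$ is the spectrum of a structure with a presentation in $\Def_d(\emptyset)$ iff $S=\emptyset$ or $S$ contains all $n\geq d$.
\item $S$ is always the spectrum of some countable unbounded structure.
\end{enumerate}
In items 1 and 2, the spectrum is infinite iff some model is unbounded. In item 3, it is infinite iff the structure is unbounded.
\end{theorem}

Item 1 follows from item 2 and the next proposition.

\begin{proposition}\label{prop:hide}
Every finite FO(FD) theory has the same models as some sentence. For every sentence $T$, there is a finite FO(FD) theory whose models are the models of $T$ expanded by predicates that are true everywhere.
\end{proposition}

\begin{proof}
Given a theory, take a copy of each definition with its defined predicates renamed. State that each copy equals its original, and add the FO sentences of the theory.

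Conversely, let $T=(\D_1,\dots,\D_r;\varphi)$. After adding duals, we may assume that defined predicates occur only positively throughout $T$. For each defined $P$, replace the occurrences of $P$ outside its own $\D_i$ by a new symbol $P'$. Add a new propositional symbol $ok$ as a disjunct to every rule body. Calling the results $\D_i'$ and $\varphi'$, form
\[
\lfd{ok\rul\varphi'\\ \forall\bar x\,(P'(\bar x)\rul P(\bar x))\quad\text{for each defined }P\\ \D_1',\dots,\D_r'}.
\]
In a fixpoint where $ok$ is false, induction on $i$ shows that each $P'$ has the value that $T$ gives to $P$. Hence such a fixpoint exists iff $T$ is false. In a fixpoint where $ok$ is true, all defined predicates are true everywhere. The required theory consists of this LFD and the sentence $ok$.
\end{proof}

\section{Level mappings on arbitrary structures}\label{sec:levels}

The three lemmas of this section adapt known techniques. We include proofs because the exact depths matter.

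\subsection{Comparing levels}

The first lemma is the stage comparison theorem of Moschovakis \cite{Mos74}, for nested definitions.

\begin{lemma}\label{lem:stage}
For an LFD of depth $n$, define $a\prec b$ by $|a|<|b|$, and $a\preceq b$ by $|a|\leq|b|$ and $|a|\neq\infty$. Both relations are \FD{n}-definable, uniformly on all structures.
\end{lemma}

\begin{proof}
Let $\Phi^\partial(J)$ be the complement of $\Phi(J^c)$, where $J^c$ is the complement of $J$. Consider the rules
\[
a\preceq b\ \rul\ a\in\Phi(\{a':a'\prec b\}),\qquad
a\prec b\ \rul\ a\preceq a\ \land\ b\in\Phi^\partial(\{b':a\preceq b'\}).
\]
We express $\Phi$ by copies of the bodies and subdefinitions with parameter $b$, and $\Phi^\partial$ by dual copies with parameter $a$. This gives an LFD of depth $n$.

The intended relations form a fixpoint. Indeed, for them $\{a':a'\prec b\}=\Phi^{<|b|}$, and $\{b':a\preceq b'\}$ is the complement of $\Phi^{<|a|}$ when $|a|\neq\infty$. We show by induction on $\xi=|a|$ that the least fixpoint contains all intended pairs with first component $a$. If $|b|\geq\xi$, then $\{a':a'\prec b\}\supseteq\Phi^{<\xi}$ by induction, so the first rule derives $a\preceq b$. The second rule then derives $a\prec b$ for every $b\notin\Phi^\xi$.
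\end{proof}

Two consequences will be useful. First, $\Ar$ has an \FD{1} interpretation in every unbounded structure: take the atoms of finite level in an LFD with infinitely many stages, and define $+$ and $\times$ inductively. Second, the isomorphism of one definable well-order with an initial segment of another is \FD{1}-definable. To see this, apply the lemma to the LFD that derives an element of either order once all its predecessors are derived.

\subsection{Level mapping constraints}

Hou et al.\ replace definitions on a finite domain by constraints on integer levels. On arbitrary domains the levels are ordinals, as in the signatures of \cite{SE89}. We need the levels to be definable as well.

\begin{lemma}\label{lem:level}
For every \FD{d} sentence $T$ over $\Sigma$, there is an FO sentence $\theta$ over a larger vocabulary with the following properties. It asserts that certain relations $\preceq_1,\dots,\preceq_k$ are total preorders, each on a finite disjoint union of sets of tuples. Call a model of $\theta$ \emph{standard} if these preorders are well-founded. Then:
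\begin{enumerate}
\item the $\Sigma$-reduct of every standard model satisfies $T$;
\item every model of $T$ can be expanded to a standard model by \FD{d}-definable relations.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$, taking $\theta=T$ for $d=0$. Let $T=(\D_1,\dots,\D_r;\varphi)$. By duality, we may assume that each $\D_i$ is an LFD, with operator $\Phi_i$. Add all defined predicates to the vocabulary, together with symbols for a relation $\preceq_i$ on the local atoms of $\D_i$. Write $J_i$ for the set of true local atoms of $\D_i$. Let $\chi_i$ state that
\begin{itemize}
\item $\preceq_i$ is a total preorder on $J_i$, with strict part $\prec_i$;
\item $\{a:a\preceq_i b\}=\Phi_i(\{a:a\prec_i b\})$ for every $b\in J_i$;
\item $\Phi_i(J_i)=J_i$, and the non-local predicates of $\D_i$ have the values that the subdefinitions produce from $J_i$.
\end{itemize}
This is an \FD{d-1} sentence. If it holds and $\preceq_i$ is well-founded, then induction along $\preceq_i$ shows that $J_i$ is contained in the least fixpoint of $\Phi_i$. Hence $J_i$ is that fixpoint, and $\D_i$ is satisfied. Conversely, $\chi_i$ holds for the intended predicates and the comparison of their levels, which are \FD{d}-definable by Lemma~\ref{lem:stage}. Apply the induction hypothesis to $\varphi\land\bigwedge_i\chi_i$, and add $\preceq_1,\dots,\preceq_r$ and their preorder axioms to the result.
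\end{proof}

Well-foundedness can be asserted with an LFD of depth $1$. So if theories are compared up to arbitrary auxiliary symbols, depth $1$ always suffices. This is why spectra are defined in terms of definable relations.

\subsection{Truth sets}

Let $\Tr_n(X)$ be the set of codes of \FD{n} sentences true in $(\Ar,X)$. Each member of $\Def_n(X)$ is computable from $\Tr_n(X)$, uniformly in its definition. The next lemma is a form of the hierarchy theorem of \cite{Lub93,Bra96}.

We use two standard facts, valid on arbitrary domains \cite{EJ91,AN01}. First, nested fixpoints are evaluated by a game. The verifier moves at $\lor$ and $\exists$, the opponent moves at $\land$ and $\forall$, and a defined atom is replaced by its body. The verifier wins an infinite play iff the outermost definition unfolded infinitely often is a GFD. Second, the winning region of a parity game with priorities $0,\dots,n$ is defined by $n+1$ nested fixpoints.

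\begin{lemma}\label{lem:truth}
$\Tr_n(X)\in\Def_{n+1}(X)\setminus\Def_n(X)$. The \FD{n+1} query defining it does not depend on $X$.
\end{lemma}

\begin{proof}
If $\Tr_n(X)$ were in $\Def_n(X)$, so would be the set of $e$ that do not satisfy the $e$-th unary \FD{n} query, which is impossible.

For the upper bound, add duals and push negations inward, so that defined predicates are never negated. The evaluation games of all \FD{n} sentences form one arena, computable from $X$. Give an atom that is local to a definition of depth $h$ the priority $h$ or $h-1$, whichever is odd for an LFD and even for a GFD. Give all other positions priority $0$. An infinite play eventually stays in one member of the sequence of definitions, and priorities do not increase when passing to subdefinitions. So the verifier wins iff the largest priority seen infinitely often is even. This is a parity game with priorities $0,\dots,n$.
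\end{proof}

\section{Restrictions on spectra}\label{sec:restrict}

We now prove the ``only if'' parts of Theorem~\ref{thm:main}, treating bounded and unbounded models separately.

\subsection{Bounded models}

Immerman's theorem \cite{Imm86} implies that every query is equivalent to an \FD{1} query on the class of all finite structures of its vocabulary. We transfer this to bounded structures with the quotient construction of \cite{AV95}; see also \cite{KV92}.

\begin{proposition}\label{prop:bounded}
If all members of $K$ are bounded, then $\Spec(K)\subseteq\{1\}$. If, in addition, $K$ consists of one structure or is the class of models of an FO theory, then $\Spec(K)=\emptyset$.
\end{proposition}

\begin{proof}
Let $Q$ be a query. By renaming and padding, assume that its variables are $x_1,\dots,x_k$ and that all its rule heads have the form $P(x_1,\dots,x_k)$. For $\A\in K$, form a transition system on the $k$-tuples of $\A$. It has a unary predicate for each atomic formula in these variables. For each $i$, it has transitions that change coordinate $i$ arbitrarily. For each map $\pi$ from $\{1,\dots,k\}$ to itself, it has transitions from $\bar a$ to $(a_{\pi(1)},\dots,a_{\pi(k)})$. On this system $Q$ is a modal fixpoint query, so it can be evaluated on the quotient by the largest bisimulation.

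That bisimulation is defined in $\A$ by a GFD of depth $1$. By induction, each of its finite approximations is an FO-definable equivalence, and the number of classes has a finite bound independent of $\A$. Since $\A$ is bounded, one of these approximations is the bisimulation itself. The quotient is therefore finite, and it has an \FD{1} interpretation that is uniform on $K$. Immerman's theorem and composition give an \FD{1} query equivalent to $Q$ on $K$.

If one approximation works for all of $K$, then the quotients have bounded size and a uniform FO interpretation, so $Q$ is first-order on $K$. This applies to a single structure. It also applies to the models of an FO theory, since otherwise compactness gives a model in which all finite approximations differ.
\end{proof}

\subsection{Models that define their own presentation}

The diagonal argument of Lemma~\ref{lem:truth} needs to code tuples of every length, which a general structure cannot do. The following condition is an adequate substitute.

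\begin{definition}
Let $d\geq1$. A structure $\A$ is \emph{$d$-self-presenting} if it has a presentation $R$ such that $(\Ar,R)$ has an \FD{d} interpretation in $\A$, possibly with parameters.
\end{definition}

We do not ask that the isomorphism between $\A$ and its copy be definable.

\begin{proposition}\label{prop:self}
If $\A$ is $d$-self-presenting, then $\Spec(\A)$ contains every $n\geq d$.
\end{proposition}

\begin{proof}
Identify $\A$ with the copy presented by $R$. Let $e(i)$ be the least code of a tuple that represents the number $i$ in the interpretation. Then $e\in\Def_d(R)$. Let $n\geq d$ and $Z=\Tr_{n-1}(R\oplus e)$. By Lemma~\ref{lem:truth}, $Z\in\Def_n(R\oplus e)=\Def_n(R)$. Hence the set $Z'$ of all representatives of members of $Z$ is \FD{n}-definable in $\A$ with parameters.

Suppose that $n\notin\Spec(\A)$. Treating the parameters as free variables, we find that $Z'$ is \FD{n-1}-definable in $\A$ with parameters. These parameters are natural numbers, so $Z'\in\Def_{n-1}(R)$. Then $Z=\{i:e(i)\in Z'\}$ belongs to $\Def_{n-1}(R\oplus e)$, contrary to Lemma~\ref{lem:truth}.
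\end{proof}

To find self-presenting models, we need a standard coding fact about ordinals.

\begin{lemma}\label{lem:pair}
Let $\alpha$ be an infinite ordinal. In $(\alpha,<)$, finite sequences can be coded by single elements so that the set of codes, the length function and the entries are \FD{1}-definable with parameters.
\end{lemma}

\begin{proof}
The set $\N\subseteq\alpha$ and its arithmetic are \FD{1}-definable. We first obtain a definable injection $\pi:\alpha^2\to\alpha$, by induction on $\alpha$. It suffices to find a definable injection of $\alpha$ into an infinite $\gamma<\alpha$, since we can then compose $\alpha^2\to\gamma^2\to\gamma$.

If $\alpha=\gamma+1$, send $\gamma$ to $0$, shift $\N$ by one and fix all other elements. If $\alpha$ is a limit, well-order $\alpha^2$ by maximum and then lexicographically. The order type is at least $\alpha$, and the isomorphism of $\alpha$ with an initial segment is \FD{1}-definable. If this segment is all of $\alpha^2$, we have $\pi$. Otherwise it is contained in $\gamma^2$ for an infinite $\gamma<\alpha$, and induction gives $\alpha\to\gamma^2\to\gamma$.

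Now code the empty sequence by $\pi(0,0)$. If $s$ has code $\pi(k,c)$, code its extension by $\xi$ as $\pi(k+1,\pi(c,\xi))$. Codes and their entries are defined by LFDs of depth $1$.
\end{proof}

The next proof uses the tree of Shoenfield \cite{Sho61} and its leftmost branch. The point is to choose the ordinal so small that the resulting model can reconstruct the tree.

\begin{theorem}\label{thm:self}
Let $T$ be an \FD{d} sentence with $d\geq1$, and let $\Gamma$ be a computably enumerable set of FO sentences over the same vocabulary $\Sigma$. If $\{T\}\cup\Gamma$ has an unbounded model, then it has a $d$-self-presenting model.
\end{theorem}

\begin{proof}
Let $\D_0$ be an LFD of depth $1$ with infinitely many stages in some model. A well-order is infinite iff it has a limit point or is nonempty without a maximum. So, by Lemma~\ref{lem:stage}, an \FD{1} sentence states that $\D_0$ has infinitely many stages. Conjoin this sentence to $T$, and let $\theta$ be given by Lemma~\ref{lem:level} for the conjunction.

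The theory $\{\theta\}\cup\Gamma$ has an infinite standard model. A countable elementary substructure of it is again standard. Let $\alpha$ be the least infinite ordinal such that $\{\theta\}\cup\Gamma$ has a standard model with domain $\N$ in which every $\preceq_i$ has order type at most $\alpha$.

Skolemize $\{\theta\}\cup\Gamma$. We let a function $f:\N\to\alpha$ list, in a fixed computable arrangement, the truth values of all atoms over $\N$, the values of all Skolem functions, and for each $i$ a rank for every tuple that $\preceq_i$ might compare. We impose three requirements:
\begin{enumerate}
\item truth values are $0$ or $1$, and values of Skolem functions are in $\N$;
\item all instances of the Skolemized axioms hold;
\item if $a\prec_i b$, then the $i$-th rank of $a$ is smaller than that of $b$.
\end{enumerate}
By the choice of $\alpha$, some $f$ meets the requirements. Every such $f$ describes a standard model of $\{\theta\}\cup\Gamma$.

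Any violation is witnessed by finitely many entries of $f$. Let $U$ be the tree of finite sequences over $\alpha$ that contain no such witness. The witnesses for the second requirement form a computably enumerable set of finite partial maps from $\N$ to $\N$. The other requirements only compare entries and test membership in $\N$. By Lemma~\ref{lem:pair}, $U$ is \FD{1}-definable in $(\alpha,<)$ with parameters.

A GFD of depth $1$ defines the largest $U'\subseteq U$ in which every node has a child. The root belongs to $U'$. An LFD of depth $1$ then defines the branch that always takes the least child in $U'$. Let $\A$ be the $\Sigma$-structure described by this branch, and $R$ its atomic diagram. Then $\A$ satisfies $T$ and $\Gamma$, and $(\Ar,R)$ has an \FD{1} interpretation in $(\alpha,<)$ with parameters.

It remains to interpret $(\alpha,<)$ in $\A$. By Lemma~\ref{lem:level}, $\A$ has a standard expansion by \FD{d}-definable relations, possibly different from the one on the branch. Let $\beta$ be the largest order type among its preorders and the level preorder of $\D_0$ in $\A$. Then $\beta$ is infinite, so $\beta\geq\alpha$ by minimality. An initial segment of a preorder of type $\beta$ gives an \FD{d} interpretation of $(\alpha,<)$ with parameters. Composing the two interpretations finishes the proof.
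\end{proof}

If an \FD{d} sentence has an unbounded model, its spectrum therefore contains all $n\geq d$, by Proposition~\ref{prop:self}. Otherwise its spectrum is $\emptyset$ or $\{1\}$, by Proposition~\ref{prop:bounded}. An unbounded structure with a presentation in $\Def_d(\emptyset)$ is $d$-self-presenting, since $\Ar$ has an \FD{1} interpretation in it. A bounded structure has empty spectrum. This proves the ``only if'' parts of Theorem~\ref{thm:main} and its statements about unboundedness.

\section{Realizing spectra}\label{sec:realize}

An infinite set without relations has spectrum $\emptyset$, and so does the sentence $\forall x\forall y\,(x=y)$. The finite linear orders are axiomatized by an \FD{1} sentence. Their spectrum is $\{1\}$, since even cardinality is \FD{1}-definable on them but not first-order. The rest of Theorem~\ref{thm:main} follows from the next result, with $\ell=d-1$ for items 2 and 3, and $\ell=\infty$ for item 4.

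\begin{theorem}\label{thm:realize}
Let $\ell\in\N\cup\{\infty\}$, and let $S$ be a set of positive integers that contains every integer $n>\ell$. There is a countable set $\G$ of reals such that the two-sorted structure $\A=(\Ar;\G;\in)$ has spectrum $S$. If $\ell$ is finite, then $\A$ has a presentation in $\Def_{\ell+1}(\emptyset)$ and is, up to isomorphism, the only model of an \FD{\ell+1} sentence.
\end{theorem}

The set $\G$ will be a union of finite blocks of increasing size. Each block stores a real, but its proper subsets look generic. A query cannot read the blocks that are larger than its number of variables. We can therefore use a later block to store the answer to that query.

\subsection{Reduction to arithmetic}

For $n\in\N\cup\{\infty\}$, a tuple of reals is \emph{$(n,X)$-generic} if it lies in every dense open set that is the union of a family of basic open sets, the family being coded in $\Def_n(X)$. Generic tuples exist in every basic open set, and their entries are distinct. Subtuples of generic tuples are generic, as are their images under $X$-computable homeomorphisms.

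We consider queries on two-sorted structures $(\Ar,X;\G;\in)$. Such a query has \emph{width} $m\geq1$ if its only variables for reals are $u_1,\dots,u_m$ and each defined predicate has exactly $m$ real arguments. Number variables are unrestricted.

A \emph{condition} $p$ consists of an equivalence relation $E$ on $\{1,\dots,m\}$ and a finite binary string for each class. Let $[p]$ be the set of $\bar g\in(2^\N)^m$ such that each $g_i$ extends the string of its class, and $g_i=g_j$ exactly when $iEj$.

\begin{lemma}\label{lem:generic}
From an \FD{n} query $Q(\bar u,\bar y)$ of width $m$, one can compute an \FD{n} query $Q^*(p,\bar y)$ on $(\Ar,X)$ with the following property. Suppose that $\G$ is dense in $2^\N$ and that every tuple of at most $m$ distinct members of $\G$ is $(n,X)$-generic. Then, for all $\bar g\in\G^m$ and all numbers $\bar a$,
\[
(\Ar,X;\G;\in)\models Q(\bar g,\bar a)\quad\text{iff}\quad
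(\Ar,X)\models Q^*(p,\bar a)\text{ for some $p$ with }\bar g\in[p].
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be $(2^\N)^m$ with the topology that has the sets $[p]$ as a basis. For open $V$, let $\ext(V)$ be the interior of its complement, and let $\reg(V)=\ext(\ext(V))$. The \emph{regular} open sets, those with $V=\reg(V)$, form a complete Boolean algebra.

\emph{Names.} A \emph{name} is a family $U=(U_{\bar a})$ of regular open sets, indexed by the tuples of numbers of a fixed length. We evaluate queries in names as follows.
\begin{itemize}
\item An atom built from $+$, $\times$, $X$, $\in$ or $=$ gives the clopen set on which it holds.
\item An atom $P(u_{\pi(1)},\dots,u_{\pi(m)},\bar y)$ gives the preimage of the name of $P$ under the map $\bar g\mapsto(g_{\pi(1)},\dots,g_{\pi(m)})$. This map is continuous and sends basic sets onto basic sets, so the preimage is regular.
\item Conjunction is intersection and negation is $\ext$. The quantifier $\exists y$ takes a union followed by $\reg$.
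\item The quantifier $\exists u_i$ sends $V$ to $\reg(C_iV)$, where $C_iV$ consists of the tuples that agree outside coordinate $i$ with a member of $V$. Note that $C_i[p]$ is a finite union of basic sets.
\end{itemize}
The remaining connectives are abbreviations. Definitions are evaluated by least and greatest fixpoints in the complete lattice of names. Duality remains valid, since negation is an order-reversing involution of this lattice.

\emph{Translation.} The \emph{code} of $U$ is $\{(p,\bar a):[p]\subseteq U_{\bar a}\}$. An arbitrary set $W$ of pairs \emph{generates} the name whose $\bar a$-th member is $\reg(\bigcup\{[r]:(r,\bar a)\in W\})$. The code of this name is defined, positively in $W$, by
\[
\forall q\,\big([q]\subseteq[p]\ \to\ \exists r\,((r,\bar a)\in W\land[q]\cap[r]\neq\emptyset)\big).
\]
Inclusion, intersection, substitution and $C_i$ are computable on basic sets. So every operation above is first-order on codes. All are positive except negation, which is negative: $p$ is in the code of $\ext(V)$ iff no $q$ with $[q]\subseteq[p]$ is in the code of $V$.

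Translate $Q$ rule by rule, reading each predicate in a body through the name that it generates. This preserves positivity and nesting, and gives $Q^*$. By induction on depth, the translated operator of a definition sends $W$ to the code of $\Psi(U)$, where $\Psi$ is the operator on names and $U$ is generated by $W$. Its fixpoints are thus exactly the codes of the fixpoints of $\Psi$, with the same order. Hence $Q^*$ defines the code of the name of $Q$.

\emph{Values.} Let $\val(U)=\{(\bar g,\bar a):\bar g\in\G^m\cap U_{\bar a}\}$. Call $U$ \emph{tame} if its code is in $\Def_n(X)$. We prove by induction on $h\leq n$ that $\val$ commutes with the evaluation of \FD{h} queries, where additional open predicates may be interpreted by tame names. The case $h=n$ gives the lemma. By the translation, all subformulas and defined predicates of such a query receive tame names.

If $V$ is the union of a family of basic sets coded in $\Def_n(X)$, then so is the dense set $V\cup\ext(V)$. Applying genericity to the distinct entries of a tuple shows that this set contains $\G^m$. Therefore
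\begin{equation}\label{eq:generic}
\G^m\cap\ext(V)=\G^m\setminus V,\qquad \G^m\cap\reg(V)=\G^m\cap V.
\end{equation}
This handles negation and $\exists y$, while atoms and conjunction are immediate. For $\exists u_i$, we also need that every $\bar g\in\G^m\cap C_i[p]$ has a witness in $\G$. Either $p$ requires the witness to equal another coordinate, or it requires the witness to extend a string and avoid finitely many reals. In the second case we use density.

It remains to treat one definition of depth $h$, which by duality we take to be an LFD. Let $\Phi$ be its operator on the two-sorted structure and $\Psi$ its operator on names. Let $W^\xi$ be the stages of its translation. Then $W^\xi$ is the code of $U^\xi=\Psi(V^\xi)$, where $V^\xi$ is the name generated by $W^{<\xi}$.

The set $W^{<\xi}$ is either the least fixpoint or of the form $\{a:a\prec b\}$ for an atom $b$. The arguments of $b$ are natural numbers, so Lemma~\ref{lem:stage} gives $W^{<\xi}\in\Def_n(X)$ for every $\xi$. Thus $V^\xi$ is tame, and \eqref{eq:generic} gives $\val(V^\xi)=\bigcup_{\eta<\xi}\val(U^\eta)$. The induction hypothesis for $h-1$ gives $\val(U^\xi)=\Phi(\val(V^\xi))$. It follows that $\val(U^\xi)=\Phi^\xi$ for all $\xi$, which settles the local predicates. One more use of the induction hypothesis settles the predicates of the subdefinitions.
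\end{proof}

\subsection{Coding at a prescribed depth}

Fix $S$ and $\ell$ as in Theorem~\ref{thm:realize}. The witness for a depth $t\in S$ will be the real $Y_t=\Tr_{t-1}(\emptyset)$, which is in $\Def_t(\emptyset)$. For $k\in\N\cup\{\infty\}$, call $X$ \emph{$k$-safe} if
\[
Y_t\notin\Def_{t-1}(X)\qquad\text{for all }t\in S\text{ with }t\leq k+1.
\]
By Lemma~\ref{lem:truth}, the empty set is $k$-safe for every $k$. The next lemma stores an arbitrary real while preserving safety. It follows Friedberg's jump inversion \cite{Fri57}.

\begin{lemma}\label{lem:code}
Let $X$ be $k$-safe and let $Z$ be any real. There is a $(k,X)$-generic real $G$ such that $X\oplus G$ is $k$-safe. If $k$ is finite, then moreover
\begin{enumerate}
\item $G$ is computable from $\Tr_k(X)\oplus Z$, and
\item $Z$ and $\Tr_k(X\oplus G)$ are computable from $\Tr_k(X)\oplus G$,
\end{enumerate}
by procedures that do not depend on $X$ or $Z$.
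\end{lemma}

\begin{proof}
Regard an \FD{n} query $Q$ on $(\Ar,X\oplus G)$ as a query of width $1$ with parameter $G$. For a string $\sigma$, write $\sigma\Vdash Q(\bar a)$ if $Q^*(\tau,\bar a)$ holds for some prefix $\tau$ of $\sigma$. This relation is in $\Def_n(X)$, effectively in $Q$. Apply Lemma~\ref{lem:generic} to the set of all $(n,X)$-generic reals. It shows that such a real satisfies $Q(\bar a)$ iff one of its prefixes forces $Q(\bar a)$. In particular, every string has an extension that forces $Q(\bar a)$ or $\neg Q(\bar a)$.

For $t\in S$ with $t\leq k+1$ and a unary \FD{t-1} query $Q$, put
\[
E_{t,Q}=\{\sigma:\exists i\,\big((i\in Y_t\land\sigma\Vdash\neg Q(i))\lor(i\notin Y_t\land\sigma\Vdash Q(i))\big)\}.
\]
This set is dense, that is, every string has an extension in it. For if $\tau$ had none, then $Y_t$ would equal $\{i:\sigma\Vdash Q(i)\text{ for some }\sigma\supseteq\tau\}$, which is in $\Def_{t-1}(X)$.

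List the sets $E_{t,Q}$ and all dense sets of strings in $\Def_k(X)$ as $E_0,E_1,\dots$. Let $\sigma_0$ be empty. Given $\sigma_i$, choose an extension in $E_i$ and append the $i$-th bit of $Z$ to obtain $\sigma_{i+1}$. The union $G$ is $(k,X)$-generic. It has a prefix in $E_{t,Q}$, so $Q$ does not define $Y_t$ in $(\Ar,X\oplus G)$. Hence $X\oplus G$ is $k$-safe.

Let $k$ be finite. The oracle $\Tr_k(X)$ decides the forcing relations, the finitely many $Y_t$ involved, and whether an \FD{k} query defines a dense set. So the $E_i$ can be enumerated uniformly from it, and we always choose the first extension found. This gives item 1. From $G$ and the oracle we can repeat the construction and read off the bits of $Z$. Finally, we decide an \FD{k} sentence about $X\oplus G$ by searching for a prefix of $G$ that forces it or its negation.
\end{proof}

\subsection{The construction}

A \emph{task} is a triple $(n,i,Q)$, where $n\geq1$ is not in $S$, $i\geq1$, and $Q$ is a unary \FD{n} query on structures $(\Ar,X)$. Note that $n\leq\ell$. Assign the tasks to distinct steps $j=1,2,\dots$ so that $(n,i,Q)$ is treated at a step $j\geq i$. If $\ell$ is finite, we do this computably. Let $\tau_1,\tau_2,\dots$ be a computable list in which every string occurs infinitely often.

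We build $\ell$-safe reals $X_j$, starting with $X_1=\emptyset$. Step $j$ has two parts.

\emph{Treating the task.} If no task is assigned to step $j$, put $G_j=\emptyset$. Otherwise let $(n,i,Q)$ be the task, and let $Z$ be the real defined by $Q$ in $(\Ar,X_i)$. Let $s$ be the largest member of $S\cup\{0\}$ below $n$. If $s=0$, put $G_j=Z$. If $s>0$, obtain $G_j$ from Lemma~\ref{lem:code} for $X_j$, $Z$ and $k=s-1$. By that lemma and Lemma~\ref{lem:truth}, in both cases
\begin{equation}\label{eq:task}
G_j\in\Def_n(X_j)\qquad\text{and}\qquad Z\in\Def_s(X_j\oplus G_j).
\end{equation}
The real $X_j\oplus G_j$ is $\ell$-safe. For $t\leq s$, this is part of Lemma~\ref{lem:code}. Every other $t\in S$ exceeds $n$, so that $\Def_{t-1}(X_j\oplus G_j)=\Def_{t-1}(X_j)$.

\emph{Forming a block.} Apply Lemma~\ref{lem:code} to $X_j\oplus G_j$, with $k=\ell$ and $Z=\emptyset$, to obtain a real $H_j$. Put $X_{j+1}=X_j\oplus G_j\oplus H_j$, which is $\ell$-safe. Split $H_j$ by residues modulo $j+1$ into reals $h_0,\dots,h_j$, and overwrite the first bits of $h_0$ by $\tau_j$. With $\triangle$ denoting symmetric difference, put
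\[
h_{j+1}=h_0\triangle\cdots\triangle h_j\triangle\{2y+1:y\in G_j\},\qquad B_j=\{h_0,\dots,h_{j+1}\}.
\]
Any $j+1$ of these reals form the image of $H_j$ under a $G_j$-computable homeomorphism. They are therefore $(\ell,X_j\oplus G_j)$-generic. In particular, $B_j$ has $j+2$ members and is disjoint from the earlier blocks, whose members are computable from $X_j$.

Let $\G_j=\bigcup_{i\geq j}B_i$, which is dense by the choice of the $\tau_i$. Finally, let $\G=\G_1$ and $\A=(\Ar;\G;\in)$.

\subsection{Correctness}

\begin{lemma}\label{lem:blocks}
For every $j$, the following hold.
\begin{enumerate}
\item A tuple of distinct members of $\G_j$ that includes no whole block is $(\ell,X_j)$-generic.
\item Each member of $B_j$, and the real $X_{j+1}$, is FO-definable in $\A$ without parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, we use induction on the number of blocks that the tuple meets. Write it as $(\bar g,\bar h)$, where $\bar h$ is its part in the last of these blocks, $B_i$. Then $\bar g$ is $(\ell,X_j)$-generic, $\bar h$ is $(\ell,X_i)$-generic, and $X_i$ computes $X_j$ and $\bar g$. Let $V$ be a dense open set coded in $\Def_\ell(X_j)$. For each basic open $O$, the set of $\bar g'$ such that $(\bar g',\bar h')\in V$ for some $\bar h'\in O$ is dense, open and coded in $\Def_\ell(X_j)$. So it contains $\bar g$. Hence the section of $V$ at $\bar g$ is dense. It is open and coded in $\Def_\ell(X_i)$, so it contains $\bar h$.

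For item 2, we use induction on $j$, so we may assume that $\G_j$ and $X_j$ are definable. The symmetric difference of the members of $B_j$ contains no even number. Any other $j+2$ members of $\G_j$ include no whole block. They are generic by item 1, so their symmetric difference contains an even number. This defines $B_j$. Each member of $B_j$ is defined by its lexicographic position in the block. These members compute $G_j$ and $H_j$, so $X_{j+1}$ is definable too.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $Q$ be an \FD{n} query on $\A$, with $n\leq\ell$. There are $j$ and a real $Z\in\Def_n(X_j)$ such that the relation defined by $Q$ is FO-definable in $(\A,Z)$. If this relation is a subset of $\N$, then it belongs to $\Def_n(X_j)$.
\end{lemma}

\begin{proof}
Let $m\geq1$ bound the number of variables and the arities in $Q$, and put $j=m$. An element of $\A$ is a number, one of the finitely many members of $\G\setminus\G_j$, or a member of $\G_j$. Split the variables and predicates of $Q$ according to these three cases. Represent the members of $\G\setminus\G_j$ by numerical indices; membership in them is computable from $X_j$. After padding with dummy arguments, $Q$ becomes a finite family of \FD{n} queries of width $m$ on $(\Ar,X_j;\G_j;\in)$.

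All blocks in $\G_j$ have more than $m$ members. By Lemma~\ref{lem:blocks}, Lemma~\ref{lem:generic} therefore applies to $\G_j$ and $X_j$. Let $Z$ code the finitely many relations $Q^*$ that it provides. The three cases, the indices and the relation $\bar g\in[p]$ are FO-definable in $\A$, which gives the first assertion. If $Q$ defines a set of numbers, its real arguments are dummies. As every $[p]$ meets $\G_j^m$, that set is $\{a:\exists p\,Q^*(p,a)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Let $n\geq1$ be outside $S$ and let $Q$ be an \FD{n} query. Take $Z$ from Lemma~\ref{lem:reduce}. It is treated at some step $j$, so $Z\in\Def_{n-1}(X_{j+1})$ by \eqref{eq:task}. Since $X_{j+1}$ is FO-definable in $\A$, both $Z$ and the relation defined by $Q$ are \FD{n-1}-definable in $\A$. Hence $n\notin\Spec(\A)$.

Let $t\in S$ with $t\leq\ell+1$. The real $Y_t$ is \FD{t}-definable in $\A$. If it were \FD{t-1}-definable, Lemma~\ref{lem:reduce} would put it in some $\Def_{t-1}(X_j)$, contrary to safety. Hence $t\in\Spec(\A)$. This completes the proof for $\ell=\infty$.

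Now let $\ell$ be finite. We claim that $\Tr_\ell(X_{j+1})$ is computable from $\Tr_\ell(X_j)$, uniformly in $j$. By Lemmas~\ref{lem:truth} and~\ref{lem:code}, we can compute from $j$ an \FD{\ell} query that defines $G_j$ in $(\Ar,X_j)$. Substituting it reduces $\Tr_\ell(X_j\oplus G_j)$ to $\Tr_\ell(X_j)$. Lemma~\ref{lem:code} then computes $H_j$ and $\Tr_\ell(X_{j+1})$, as claimed.

So $\Tr_\ell(\emptyset)$ computes a list $g_0,g_1,\dots$ of $\G$ without repetitions. By Lemma~\ref{lem:truth}, the relation $\{(i,y):y\in g_i\}$ and a presentation of $\A$ belong to $\Def_{\ell+1}(\emptyset)$. Thus $\A$ is $(\ell+1)$-self-presenting, and Proposition~\ref{prop:self} puts all $t>\ell$ in $\Spec(\A)$. We conclude that $\Spec(\A)=S$.

Finally, an \FD{\ell+1} sentence states that the number sort is isomorphic to $\Ar$, that membership is extensional, and that the sets in the second sort are exactly the $g_i$. This sentence characterizes $\A$.
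\end{proof}

\section{Applications}\label{sec:app}

For effectively given domains and first-order theories, the hierarchy is either trivial or strict at every depth.

\begin{corollary}\label{cor:effective}
Let $K$ consist of one structure with a computable presentation, or of all models of a computably enumerable FO theory. If all members of $K$ are bounded, then every query is first-order on $K$. Otherwise $\Spec(K)$ contains every positive integer.
\end{corollary}

\begin{proof}
The first case is Proposition~\ref{prop:bounded}. In the second case, $K$ has a $1$-self-presenting member: the structure itself, or the model given by Theorem~\ref{thm:self}. Apply Proposition~\ref{prop:self}.
\end{proof}

One infinite induction thus suffices to separate all depths on a computable structure. This covers the Herbrand structure of Example~\ref{ex:bounded} and every computable group with an element of infinite order.

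We can now make the comparison in \cite{HCD10} precise. Call a relation \emph{ID-definable} in a structure if it is defined by a sequence of FO(ID) definitions, each with a two-valued well-founded model, followed by an FO formula. Every \FD{1}-definable relation is ID-definable, by duality. Every ID-definable relation is \FD{2}-definable, by the translation in \cite[Section~3]{HCD10}. That translation computes the true and the false atoms of the well-founded model by an LFD containing one GFD.

\begin{corollary}
\begin{enumerate}
\item On a structure with a computable presentation, FO(FD) defines a relation that is not ID-definable iff the structure is unbounded.
\item A finite FO(FD) theory has a model with such a relation iff it has an unbounded model.
\item There is a countable unbounded structure on which FO(FD) defines only ID-definable relations, although not all of these are first-order.
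\end{enumerate}
\end{corollary}

\begin{proof}
Bounded structures have empty spectrum, and a structure whose spectrum has a member $n\geq3$ has such a relation. So items 1 and 2 follow from Corollary~\ref{cor:effective}, Theorem~\ref{thm:self} and Proposition~\ref{prop:self}. For item 3, take $S=\{1\}$ and $\ell=\infty$ in Theorem~\ref{thm:realize}.
\end{proof}

The structures of Theorem~\ref{thm:realize} carry an FO-definable linear order: the numbers come first, followed by the reals in lexicographic order. Taking $S=\{1,\dots,k\}$ gives the following.

\begin{corollary}\label{cor:exact}
For every $k\geq0$, there is a countable linearly ordered structure, with $\Ar$ as one of its sorts, on which $k$ is the least depth that suffices for all queries. For $k=0$, every query is first-order on this structure.
\end{corollary}

\section{Conclusions and related work}\label{sec:con}

We have determined the possible spectra of finite FO(FD) theories, of sentences of each depth, and of countable structures. Over a finite theory the hierarchy either ends by depth one or omits only finitely many depths. On a countable structure it can follow any pattern. We have given no criterion that distinguishes theories with spectrum $\emptyset$ from those with spectrum $\{1\}$. That question includes the comparison of FO with fixpoint logic on classes of finite ordered structures.

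Lubarsky \cite{Lub93} and Bradfield \cite{Bra96} established the fixpoint hierarchy in arithmetic. Their argument extends to structures that can code finite sequences; see Kreutzer \cite{Kre04}. Theorem~\ref{thm:self} makes no coding assumption, and Theorem~\ref{thm:realize} shows that containing arithmetic is not enough for a single structure. For the modal $\mu$-calculus, collapses are known on particular classes of graphs \cite{GKL14}. We know of no earlier structure on which the hierarchy of first-order fixpoints stops at a prescribed depth above one.

McColm \cite{McC90} conjectured that fixpoint logic collapses to FO only when inductions are bounded. For first-order theories this follows from work of Barwise and Moschovakis \cite{BM78}, and Corollary~\ref{cor:effective} extends the separation to all depths when the theory is computably enumerable. Bhaskar and Kruckman \cite{BK21} proved the conjecture for model-theoretically tame classes of finite structures. Gurevich, Immerman and Shelah \cite{GIS94} refuted it with a class of finite graphs. Their work is the closest predecessor of Section~\ref{sec:realize}, and the idea of storing answers where only formulas with many variables can find them is theirs. The case $k=0$ of Corollary~\ref{cor:exact} gives a counterexample that is a single ordered structure. It does not bear on the ordered conjecture of Kolaitis and Vardi \cite{KV92}, which concerns finite structures.

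Several tools come from set theory. Dense sets of mutually generic reals go back to Cohen \cite{Coh66}, and forcing in arithmetic to Feferman \cite{Fef65}. Kechris \cite{Kec78} studied the definability of forcing for classes given by game quantifiers. The observation that generic reals can jointly code an arbitrary real is due to Mostowski \cite{Mos76}. Lemma~\ref{lem:generic} adapts these ideas to fixpoints that range over the generic reals themselves, assuming genericity only for short tuples and only at the depth of the query. Finally, Kura and Unno \cite{KU26} use progress measures to remove least fixpoints in a solver for first-order fixpoint logic. As in Lemma~\ref{lem:level}, this introduces new unknown relations, so it is compatible with the separations proved here.

\end{document}
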